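\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Ncut}{Ncut}
\DeclareMathOperator{\Rcut}{RatioCut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}

\title[Spectral clustering approximates the optimal cut]{Spectral clustering approximates the optimal cut of a point cloud for any number of clusters}
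\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spectral clustering, $k$-means, normalized cut, point cloud, random geometric graph, volume doubling, Poincar\'e inequality}
\subjclass{62H30, 68R10, 05C50, 60D05, 68W25}

\begin{document}

\begin{abstract}
We prove that the partition which spectral clustering returns on a random point cloud has normalized cut within a constant factor of the minimum. The constant depends neither on the number $n$ of points nor on the number $k$ of clusters, and the bound holds simultaneously for all $2\le k\le n$. No eigenvalue gap is assumed. The result covers the unnormalized algorithm and both normalized ones, with $k$-means as the rounding step, for connectivity radii down to the order of the connectivity threshold. It holds for global minimizers of $k$-means and for a class of approximate local minimizers that can be computed in polynomial time. It follows from a deterministic theorem on graphs that satisfy volume doubling and an $L^1$ Poincar\'e inequality. As a consequence, the continuum limits of spectral clusters have finite perimeter, and their ratio cut has the optimal order in $k$.
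\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering divides a weighted graph into $k$ groups. It maps the vertices to $\R^k$ by the first $k$ eigenvectors of a graph Laplacian and applies $k$-means to the image \cite{NJW,SM,vL}. The method is usually derived as a relaxation of the normalized cut or ratio cut problem. That derivation accounts for the eigenvectors. It does not account for $k$-means, which never looks at an edge, and it gives no bound on the cut of the partition that is returned.

For data sampled from a density, much is known about the large sample limit. Von Luxburg, Belkin and Bousquet \cite{vLBB} proved consistency for a fixed kernel. Garc\'ia Trillos and Slep\v{c}ev \cite{GS} let the connectivity radius shrink at an almost optimal rate. They showed that, for fixed $k$, the clusters converge to those obtained by applying $k$-means to the eigenfunctions of a differential operator. Rates for the eigenpairs were then obtained in \cite{GGHS,CG,AV}, among other works. Minimizers of the ratio cut also have a continuum limit \cite{GSBLB}, which solves a different problem. These results do not compare the cut of the spectral partition with the optimal one, even for fixed $k$. Weak convergence of sets gives no upper bound on their boundaries.

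For general graphs no constant factor comparison is possible. Guattery and Miller \cite{GM} found graphs on which every threshold cut of the second eigenvector misses the optimum by a power of $n$. Positive results are of two kinds. Those of the first kind replace $k$-means by another rounding. Spielman and Teng \cite{ST} treated sweep cuts of planar graphs and meshes. The higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan \cite{LOT} and of Louis, Raghavendra, Tetali and Vempala \cite{LRTV}, and the recent sharpening by Li \cite{Li}, use random partitions of the embedding. Whether $k$-means itself can be analyzed in that setting is posed as an open problem in \cite{LOT}. Results of the second kind keep $k$-means and assume that the data consist of $k$ well separated clusters. They include the theorem of Peng, Sun and Zanetti \cite{PSZ}, its improvements \cite{KM,Miz,MS}, and the results of \cite{BDS,SWY}.

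Here we show that, in the setting of \cite{GS}, spectral clustering with $k$-means solves the problem it relaxes up to a constant factor (Theorem \ref{thm:cloud}). No separation is assumed, and \emph{the constant does not depend on $k$}, which may grow with $n$ in any way. The reason is deterministic: the conclusion holds on graphs with volume doubling and an $L^1$ Poincar\'e inequality (Theorem \ref{thm:main}). For this class of graphs it answers the question of \cite{LOT}, with a bound on the total conductance that is optimal up to a constant.

\subsection{Description of spectral clustering}\label{sec:alg}
Let $V$ be a set of $n$ vertices, let $W$ be a symmetric matrix of nonnegative weights, and let $\D$ be the diagonal matrix of degrees $\D_{xx}=\sum_yW_{xy}$. Put $\Cut(S)=\sum_{x\in S,\,y\notin S}W_{xy}$. For a partition $G=(G_1,\dots,G_k)$ of $V$ into nonempty sets,
\[
\Ncut(G)=\sum_{i=1}^k\frac{\Cut(G_i)}{\sum_{x\in G_i}\D_{xx}},\qquad
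\Rcut(G)=\sum_{i=1}^k\frac{\Cut(G_i)}{|G_i|}.
\]
Each of the three standard algorithms builds a map $Y:V\to\R^k$ from eigenvectors for the $k$ smallest eigenvalues, the zero eigenvalue included. Any choice is allowed when eigenvalues are multiple. We number the algorithms as in \cite{GS}.
\begin{itemize}
\item \textbf{Algorithm 1.} The coordinates of $Y$ are orthonormal eigenvectors of $\D-W$.
\item \textbf{Algorithm 2} \cite{NJW}. One starts from orthonormal eigenvectors of $I-\D^{-1/2}W\D^{-1/2}$ and divides the image of each vertex by its length.
\item \textbf{Algorithm 3} \cite{SM}. The coordinates of $Y$ are $\D$-orthogonal eigenvectors of $I-\D^{-1}W$. They are all normalized in the $\D$-weighted norm, or all in the Euclidean norm.
\end{itemize}
The second step chooses centers $\z=\{z_1,\dots,z_k\}$ to minimize
\[
\F(\z)=\int_V\dist(Y(x),\z)^2\,d\omega(x)
\]
and assigns every vertex to a nearest center. In the three algorithms $\omega$ is the uniform probability measure. We scale $Y$ so that $\int|Y|^2d\omega=k$, which does not affect the optimal partitions.

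Exact minimization of $\F$ is hard when $k$ is large, and we need much less.

\begin{definition}\label{def:stable}
A partition $G_1,\dots,G_k$ into nonempty sets is \emph{stable} for $(Y,\omega)$ if there are centers $z_i$, with $|z_i|\le\max|Y|$, such that for every $i$:
\begin{enumerate}
\item $z_i$ is a nearest center to $Y(x)$ for all $x\in G_i$;
\item moving $z_i$ alone, by any distance in an admissible direction, lowers $\F$ by at most $\tau:=n^{-3}$.
\end{enumerate}
A direction is \emph{admissible} if it is parallel to $z_i$, to some $z_j-z_i$, to some $Y(x)-z_i$, or to $\int_{G_i}(Y-z_i)\,d\omega$.
\end{definition}

\begin{remark}\label{rem:alg}
Every optimal $k$-means partition is stable. A stable partition can also be reached in polynomially many arithmetic operations, for example from the output of Lloyd's algorithm. There are $O(kn)$ lines to examine, and on each of them $\F$ is piecewise quadratic with $O(n)$ pieces. One makes a move that gains more than $\tau$ as long as there is one. After each move one projects the center onto the ball of radius $\max|Y|$, and relocates the center of any empty cluster to a point of $Y(V)$ that is not a center. Neither operation raises $\F$, so there are $O(kn^3)$ moves.
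\end{remark}

\subsection{Spectral clustering of point clouds}
Let $D\subset\R^d$ be open, bounded and connected, with Lipschitz boundary. Let $\nu$ be a probability measure on $D$ whose density $\rho$ lies between two positive constants. Let $V=\{x_1,\dots,x_n\}$ consist of independent samples from $\nu$, with empirical measure $\nu_n$. The weights are
\[
W_{xy}=\veps_n^{-d}\,\eta\bigl(|x-y|/\veps_n\bigr),
\]
where the profile $\eta:[0,\infty)\to[0,\infty)$ satisfies the assumptions of \cite{GS}:
\begin{itemize}
\item[\textbf{(K)}] $\eta$ is non-increasing, it is positive and continuous at $0$, and $\int_0^\infty\eta(t)t^{d+1}dt<\infty$.
\end{itemize}

\begin{theorem}[Approximation of the optimal cut of a point cloud]\label{thm:cloud}
There are positive constants $c,C,C_0$, depending only on $D$, $\eta$ and the bounds on $\rho$, with the following property. Suppose that
\[
C_0\Bigl(\frac{\log n}{n}\Bigr)^{1/d}\le\veps_n\le1
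\]
for large $n$. Then, with probability one, for all large $n$ the statements below hold for every $2\le k\le n$ and every partition $G$ that is optimal, or merely stable, in the $k$-means step of Algorithm 1, 2 or 3.
\begin{enumerate}
\item Approximation: with minima over all partitions into $k$ nonempty sets,
\[
\Ncut(G)\le C\min\Ncut,\qquad \Rcut(G)\le C\min\Rcut .
\]
\item Size of the cut: $c\,k\min\{1,\veps_nk^{1/d}\}\le\Ncut(G)\le Ck\min\{1,\veps_nk^{1/d}\}$.
\item Size of the clusters: if $k\le c\,\veps_n^{-d}$, then every cluster has at least $cn/k$ points.
\end{enumerate}
\end{theorem}

The consistency theorems of \cite{GS} identify the subsequential limits of the optimal clusters as continuum spectral clusterings of $\nu$. Theorem \ref{thm:cloud} controls the boundaries of these limits.

\begin{corollary}[Perimeter of the limiting clusters]\label{cor:cont}
Assume in addition, as in \cite{GS}, that $d\ge2$, that $\rho$ is continuous, and that $(\log n)^{p_d}n^{-1/d}\ll\veps_n\ll1$, where $p_2=3/4$ and $p_d=1/d$ for $d\ge3$. With probability one the following holds for every $k\ge2$. If $G^n$ are partitions as in Theorem \ref{thm:cloud}, and if along a subsequence $\nu_n\llcorner G_i^n\rightharpoonup\nu\llcorner G_i$ for all $i$, then
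\[
\nu(G_i)\ge\frac ck\qquad\text{and}\qquad\sum_{i=1}^k\frac{\Per(G_i;D)}{\nu(G_i)}\le Ck^{1+1/d},
\]
with $c,C$ independent of $k$.
\end{corollary}

By the relative isoperimetric inequality, the same sum is at least $ck^{1+1/d}$ for every partition of $D$ into $k$ sets of positive measure.

\subsection{Graphs with volume doubling and a Poincar\'e inequality}
Let $V$ be a set of $n$ points with a metric $\dd$, a probability measure $m$ of full support, and a symmetric kernel $J\ge0$. Define
\begin{gather*}
Lf(x)=\int J(x,y)\bigl(f(x)-f(y)\bigr)\,dm(y),\\
|\nabla f|(x)=\int J(x,y)\,|f(x)-f(y)|\,dm(y),\\
\phi(S)=\frac1{m(S)}\int_S\int_{V\setminus S}J\,dm\,dm .
\end{gather*}
We call $\phi(S)$ the \emph{conductance} of $S$. Balls $B(x,t)$ are closed, and $v(x,t)=m(B(x,t))$. If $B=B(x,t)$, then $AB=B(x,At)$. We assume the following for some $A\ge2$, all $x,y\in V$ and all $t\ge1$.
\begin{itemize}
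\item[\textbf{(G1)}] \emph{Doubling.} We have $v(x,2t)\le A\,v(x,t)$, and any two points are joined by a chain of steps of length at most $1$.
\item[\textbf{(G2)}] \emph{Short edges.} With $s=1+\dd(x,y)$,
\[
J(x,y)\le\frac{A}{s^2\,v(x,s)},\qquad\int J(x,y)\,s^2\,dm(y)\le A,\qquad\int J(x,y)\,dm(y)\ge\frac1A .
\]
\item[\textbf{(G3)}] \emph{Poincar\'e inequality.} For $B=B(x,t)$ and every $f:V\to\R$,
\[
\frac1{m(B)}\int_B\int_B|f(y)-f(y')|\,dm(y)\,dm(y')\le At\int_{AB}|\nabla f|\,dm .
\]
\end{itemize}
For some statements we also use
\begin{itemize}
\item[\textbf{(G4)}] \emph{Homogeneity.} $v(x,t)\le A\,v(y,t)$.
\end{itemize}

Let $u_1,\dots,u_k$ be $L^2(m)$-orthonormal eigenfunctions for the smallest eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_k$ of $L$, and put $F=(u_1,\dots,u_k)$. The length scale associated with $k$ is
\begin{equation}\label{eq:r}
r=\min\{t\ge1:\ N(t)\le k\},\qquad\text{where}\quad N(t)=\int\frac{dm(x)}{v(x,t)} .
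\end{equation}
Up to constants, $N(t)$ is the number of balls of radius $t$ needed to cover $V$.

\begin{theorem}[Approximation of the optimal cut of a doubling graph]\label{thm:main}
Assume \textup{(G1)--(G3)}. Let $2\le k\le n$, and let $\omega$ be a measure with $A^{-1}m\le\omega\le Am$. Suppose that either
\begin{itemize}
\item[(a)] $Y=QF$ for a $k\times k$ matrix $Q$ with $\|Q\|,\|Q^{-1}\|\le A$, or
\item[(b)] $Y=\sqrt k\,F/|F|$ and \textup{(G4)} holds.
\end{itemize}
There are positive constants $c,C,K$, depending only on $A$, such that every stable partition $G$ satisfies
\begin{equation}\label{eq:main}
c\,\frac kr\le\min_{S_1,\dots,S_k}\sum_{i=1}^k\phi(S_i)\le\sum_{i=1}^k\phi(G_i)\le C\,\frac kr ,
\end{equation}
where the minimum is over partitions into $k$ nonempty sets. After relabeling, one also has $\sum_{i\ge2}\phi(G_i)^2\le Ck/r^2$. If \textup{(G4)} holds and $r\ge K$, then $m(G_i)\ge c/k$ for all $i$.
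\end{theorem}

\begin{remark}
Consider a connected unweighted graph of bounded degree, with the graph distance, the normalized degree measure and $L=I-\D^{-1}W$. Condition (G2) is then automatic, while (G1) and (G3) are the usual doubling and $L^1$ Poincar\'e conditions. For instance, (G1)--(G4) hold on every connected Cayley graph of a finite abelian group, with $A$ depending only on the degree $q$. Indeed, doubling follows by projecting a covering of a ball of $\mathbb Z^q$ by balls of half the radius, and (G3) follows by summing along translates of shortest paths. On these graphs the approximation factor therefore depends on the degree alone.
\end{remark}

\subsection{Discussion}
The analyses of $k$-means in \cite{PSZ,KM,Miz,MS} require $\lambda_{k+1}$ to be large compared with the conductance of the sets in an optimal partition. Macgregor and Sun \cite{MS} reduced the required ratio to an absolute constant for almost balanced clusters. On a point cloud with $k\ll\veps_n^{-d}$, the eigenvalue is at most $C\veps_n^2k^{2/d}$ and the average conductance is at least $c\,\veps_nk^{1/d}$. The ratio thus tends to zero, already for $k=2$. Those analyses show that the embedded points concentrate near $k$ centers. In our setting they do not: the optimal $k$-means cost is a fixed fraction of $\int|Y|^2d\omega$ (Proposition \ref{prop:cost}).

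Geometry is known to remove the dependence on $k$ for other roundings. For planar graphs, \cite{LOT} finds $k$ disjoint sets of conductance $O(\sqrt{\lambda_{2k}})$, by a random partition that uses the graph, followed by sweep cuts. The point of Theorem \ref{thm:main} is that $k$-means attains the optimal order for a full partition, with exactly $k$ eigenvectors and no further use of the graph.

The results have limits. The constants depend on the dimension and the geometry, and we do not try to make them small. We bound the value of the cut, and do not claim that the clusters are close to those of an optimal cut. We control the sum of the conductances and not their maximum. Finally, an arbitrary fixed point of Lloyd's algorithm need not be stable, and we prove nothing about it.

\subsection{Outline of the approach}
For a vertex $x$, let $h(x)$ be the difference between the squared distances from $Y(x)$ to its second nearest and its nearest center. The proof plays two facts against each other.

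The first is that cut edges have small $h$ at their endpoints. Testing the eigenvalue equation against the map that sends each vertex to its center bounds the sum of $h$ over the cut edges by $Ck\lambda_k$ (Lemma \ref{lem:flux}).

The second is that few vertices have small $h$. If many of them lay on the same side of a center, it would pay to hand them to other clusters and move that center away (Lemma \ref{lem:margin}). This is a quantitative form of \cite[Lemma 2.10]{GS}, which says that the boundaries of optimal Voronoi cells carry no mass. Related ideas are the gaps between clusters in Hartigan's method \cite{TV} and the margin condition assumed in \cite{Lev}.

Two things are needed to avoid a loss in $k$. The centers must be separated by an amount that does not deteriorate with $k$. We deduce this from a lower bound on the $k$-means cost, by exchanging one center as in local search \cite{Kan}. Next, a Voronoi cell in $\R^k$ may have $k-1$ faces, and treating them one at a time loses a power of $k$. We show instead that the boundary points of a cluster are seen from its center in few directions. Points poorly correlated with the center $z_i$ all lie in the direction $-z_i$. The others lie in balls of radius $r$ whose total mass is at most a constant times that of the cluster, and on each such ball the embedding is close to a space of bounded dimension. This works for all clusters but one, and for that one the face-by-face bound suffices.

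Section \ref{sec:prelim} collects consequences of (G1)--(G3), including the lower bound in \eqref{eq:main} and a mean value inequality. Section \ref{sec:emb} describes the embedding at the scale $r$. Section \ref{sec:km} analyzes $k$-means and proves Theorem \ref{thm:main}. Section \ref{sec:cloud} treats point clouds.

\section{Preliminaries}\label{sec:prelim}

In Sections \ref{sec:prelim}--\ref{sec:km} we assume (G1)--(G3). Constants $c,C$ depend only on $A$ unless a subscript indicates otherwise, and $a\asymp b$ means $ca\le b\le Ca$. The norm $\|\cdot\|$ is that of $L^2(m)$. For scalar or vector valued functions we write
\begin{gather*}
\Gamma f(x)=\int J(x,y)|f(x)-f(y)|^2dm(y),\\
\E(f,g)=\int\langle Lf,g\rangle\,dm=\frac12\iint J(x,y)\langle f(x)-f(y),g(x)-g(y)\rangle\,dm\,dm ,
\end{gather*}
and $\E(f)=\E(f,f)$. By (G2), $|\nabla f|\le(A\,\Gamma f)^{1/2}$. Convexity of the norm gives Kato's inequality $L|f|\le|Lf|$. Averaging over one dimensional projections shows that (G3) also holds for $\R^k$-valued functions, with the same constant.

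\subsection{Volume growth and coverings}
Let $R$ be the diameter of $V$. By (G1), $R\le n$. There are $\alpha,\beta>0$, depending only on $A$, such that
\begin{equation}\label{eq:growth}
\frac{v(x,t)}{v(x,s)}\le C\Bigl(\frac ts\Bigr)^{\beta}\quad(1\le s\le t),\qquad
\frac{v(x,t)}{v(x,s)}\ge c\Bigl(\frac ts\Bigr)^{\alpha}\quad(1\le s\le t\le R).
\end{equation}
The first bound is iterated doubling. For the second, suppose that $6s<R$. A chain from $x$ to a distant point contains a point $y$ with $2s<\dd(x,y)\le3s$. The ball $B(y,s)$ lies in $B(x,4s)\setminus B(x,s)$ and has mass at least $A^{-2}v(x,s)$. Hence $v(x,4s)\ge(1+A^{-2})v(x,s)$, and we iterate.

For $t\ge2$, fix a maximal set of points at mutual distances greater than $t$, and let $\B_t$ be the family of balls of radius $t$ around them. These balls cover $V$. By doubling, their dilates by a factor $T$ have overlap at most $C_T$, and $|\B_t|\asymp N(t)$. From \eqref{eq:r} we also get
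\begin{equation}\label{eq:Nr}
r\le R\quad\text{and}\quad k/A\le N(r)\le k\qquad\text{whenever } r\ge2 .
\end{equation}

\subsection{Consequences of the Poincar\'e inequality}
Suppose that $f\ge0$ vanishes on at least half of the mass of every ball of $\B_t$. Summing (G3) over these balls gives
\begin{equation}\label{eq:iso}
\int f\,dm\le Ct\int|\nabla f|\,dm .
\end{equation}

\begin{proposition}\label{prop:lower}
Every partition of $V$ into $k\ge2$ nonempty sets satisfies $\sum_i\phi(S_i)\ge ck/r$.
\end{proposition}

\begin{proof}
Let $T\ge2$. If $Tr\ge R$, then $|\B_{Tr}|=1$. Otherwise $|\B_{Tr}|\le CT^{-\alpha}k$, by \eqref{eq:growth}. So $|\B_{Tr}|\le k/2$ for a large constant $T$. In each ball at most one $S_i$ occupies more than half of the mass. Therefore \eqref{eq:iso}, with $t=Tr$, applies to at least $k/2$ of the functions $\one_{S_i}$. For those it gives $\phi(S_i)\ge c/r$.
\end{proof}

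\begin{lemma}\label{lem:FK}
For every $\delta>0$ there are $\kappa>0$ and $t_\delta\ge1$ with the following property. If $t\ge t_\delta$, if $f$ vanishes outside $B(x,2t)$, and if $m(f\ne0)\le\kappa\,v(x,t)$, then $\|f\|^2\le\delta t^2\E(f)$.
\end{lemma}

\begin{proof}
Let $\theta\le1$ and $\theta t\ge2$. A ball of $\B_{\theta t}$ that meets $B(x,2t)$ has mass at least $c_\theta v(x,t)$. With $\kappa=c_\theta/2$, inequality \eqref{eq:iso} applies to $f^2$ at the radius $\theta t$. By Cauchy--Schwarz and (G2), $\int|\nabla f^2|\,dm\le C\|f\|\E(f)^{1/2}$. Thus $\|f\|\le C\theta t\,\E(f)^{1/2}$, and we take $\theta$ small.
\end{proof}

\subsection{A mean value inequality}
For $t\ge1$ define the weight
\[
w_{x,t}(y)=\frac{t^2}{(t+\dd(x,y))^2\;v(x,t+\dd(x,y))} .
\]
The following facts are direct consequences of doubling. The integral is estimated by summing over dyadic annuli.
\begin{itemize}
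\item[(W1)] $\int w_{x,t}\,dm\le C$. The function $v(x,t)w_{x,t}$ is at most $1$ everywhere, at least $c$ on $B(x,4t)$, and at most $T^{-2}$ outside $B(x,Tt)$.
\item[(W2)] The value $w_{x,t}(y)$ changes by a bounded factor if $x$ and $y$ are exchanged, if $x$ is moved by at most $2t$, or if $t$ is changed by a bounded factor.
\item[(W3)] If $1/t\le\sigma\le1$, then $w_{x,\sigma t}\le C\sigma^2w_{x,t}+C_\sigma\one_{B(x,t)}/v(x,t)$.
\end{itemize}

Let $\chi=\chi_{x,t}=\min\{1,(2-\dd(x,\cdot)/t)_+\}$. Then $\Gamma\chi\le Ct^{-2}v(x,t)w_{x,t}$. On $B(x,4t)$ this follows from the second moment bound in (G2), and elsewhere from the pointwise bound on $J$. For any two points, with values marked by subscripts,
\[
(\chi_1f_1-\chi_2f_2)^2=(f_1-f_2)(\chi_1^2f_1-\chi_2^2f_2)+f_1f_2(\chi_1-\chi_2)^2 .
\]
Integrating against $J$ gives the Caccioppoli inequality
\begin{equation}\label{eq:cacc}
\E(\chi f)\le\int\chi^2f\,Lf\,dm+Ct^{-2}v(x,t)\int f^2w_{x,t}\,dm .
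\end{equation}

The next lemma is De Giorgi's local bound with a nonlocal tail, of the kind proved in \cite{DKP}. We choose the levels adaptively on shrinking balls, in the manner of Kilpel\"ainen and Mal\'y \cite{KiM}. This lets the iteration stop at the scale of the edges, below which we have no volume estimates.

\begin{lemma}[Mean value inequality]\label{lem:mv}
There is a constant $K_0$ such that the following holds. If $t\ge K_0$, $H\ge0$ on $V$, and $LH\le t^{-2}H$ on $B(x,2t)$, then
\[
H(x)^2\le C\int H^2w_{x,t}\,dm .
\]
\end{lemma}

\begin{proof}
The constants $\sigma\le1/2$, $\delta$, $T$ and $K_0$ will be chosen in this order. Put $t_j=\sigma^jt$ and $a_0=0$, and define
\[
U_j^2=\int(H-a_j)_+^2\,w_{x,t_j}\,dm,\qquad a_{j+1}=a_j+TU_j .
\]
Suppose that $t_j\ge K_0$. Let $f=(H-a_{j+1})_+$, $\chi=\chi_{x,t_j}$ and $v_j=v(x,t_j)$. Where $\chi f>0$ we have $Lf\le LH\le t^{-2}(f+a_{j+1})$. By \eqref{eq:cacc} and (W1),
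\[
\E(\chi f)\le Ct_j^{-2}v_j\,(U_j+\sigma^{2j}a_{j+1})^2 .
\]
Chebyshev's inequality gives $m(\chi f\ne0)\le CT^{-2}v_j$. So Lemma \ref{lem:FK} applies to $\chi f$ when $T$ and $K_0$ are large in terms of $\delta$. Taking also $K_0\ge1/\sigma$, we get from (W3)
\[
U_{j+1}^2\le C\sigma^2U_j^2+C_\sigma v_j^{-1}\|\chi f\|^2\le C\sigma^2U_j^2+C_\sigma\delta\,(U_j+\sigma^{2j}a_{j+1})^2 .
\]
Choose $\sigma$ and then $\delta$ so that $U_{j+1}\le\frac12(U_j+\sigma^{2j}a_{j+1})$. Then
\[
a_{j+1}+2TU_{j+1}\le(1+T\sigma^{2j})(a_j+2TU_j).
\]
The product of these factors converges. If $l$ is the first index with $t_l<K_0$, it follows that $a_l+U_l\le CU_0$, and that $t_l\ge1$.

Let $q=\int J(x,y)\,dm(y)\ge1/A$. We may assume that $t^{-2}\le q/2$. The inequality $LH\le t^{-2}H$ at the point $x$ then gives
\[
H(x)\le\frac2q\int J(x,\cdot)H\,dm\le2a_l+C\int(H-a_l)_+\,w_{x,t_l}\,dm\le2a_l+CU_l .
\]
Here we used $J(x,\cdot)\le Aw_{x,1}\le Cw_{x,t_l}$.
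\end{proof}

\section{The spectral embedding at the scale of the clusters}\label{sec:emb}

Every set has conductance at most $A$. Hence the upper bounds in Theorem \ref{thm:main} are trivial when $r$ is bounded. In this section and the next we assume that $r\ge K$, where $K$ is large in terms of $A$. We increase $K$ finitely many times. The constants in the estimates do not depend on its final value.

\begin{proposition}\label{prop:emb}
In both cases of Theorem \ref{thm:main}, the map $Y$ has the following properties.
\begin{itemize}
\item[(E1)] $\|\langle Y,z\rangle\|\asymp|z|$ for all $z\in\R^k$. Moreover $\lambda_k\le Cr^{-2}$ and $\E(Y)\le Ckr^{-2}$.
\item[(E2)] $|Y(x)|^2\asymp1/v(x,r)$ for all $x\in V$.
\item[(E3)] $\sum_{B\in\B_r}m(B)\max_B\langle Y,z\rangle^2\le C|z|^2$ for all $z\in\R^k$.
\item[(E4)] For every $\delta>0$ there is $C_\delta$ such that, if $r\ge C_\delta$, each $B\in\B_r$ is a union of at most $C_\delta$ sets whose images under $Y$ have diameter at most $\delta\,m(B)^{-1/2}$.
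\end{itemize}
\end{proposition}

Estimates like (E2) and (E3) are known in spaces with Gaussian heat kernel bounds; see \cite{CKP}. Our kernels may have polynomial tails, so we derive them from Lemma \ref{lem:mv}. The proof of (E4) adapts the dimension counts of Colding and Minicozzi \cite{CM} and Kleiner \cite{Kl}.

It is enough to prove the proposition for $Y=F$. Case (a) then follows at once. In case (b), property (E2) for $F$, together with (G4) and \eqref{eq:Nr}, gives $|F|^2\asymp k$. Hence $|\langle Y,z\rangle|\asymp|\langle F,z\rangle|$ pointwise and $|Y(x)-Y(y)|\le C|F(x)-F(y)|$, so all four properties pass from $F$ to $Y$.

Let $E$ be the span of $u_1,\dots,u_k$, and let $P$ be the orthogonal projection onto $E$. The map $z\mapsto\langle F,z\rangle$ is an isometry from $\R^k$ onto $E$. In particular, $|F(x)|$ is the maximum of $g(x)$ over $g\in E$ with $\|g\|=1$.

\subsection{Upper bounds}
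By \eqref{eq:growth} and \eqref{eq:Nr}, $|\B_{\theta r}|\ge k$ for a small constant $\theta$. The cutoffs $\chi_{x,\theta r/4}$ at the centers of these balls have disjoint supports. By \eqref{eq:cacc} with $f=1$, their Rayleigh quotients are at most $Cr^{-2}$. An edge meets at most two supports, so on their span the Rayleigh quotient is at most twice as large. Hence $\lambda_k\le Cr^{-2}$, and (E1) follows.

Let $t\ge K_0$ satisfy $t^2\lambda_k\le1/2$. For $g\in E$ put
\[
H_g=\sum_{j\ge0}t^{2j}|L^jg| .
\]
Then $|g|\le H_g$ and $\|H_g\|\le2\|g\|$. By Kato's inequality, $LH_g\le t^{-2}H_g$ on $V$. Lemma \ref{lem:mv} yields
\begin{equation}\label{eq:sup}
g(x)^2\le C\int H_g^2\,w_{x,t}\,dm,\qquad\text{and hence}\qquad|F(x)|^2\le\frac{C}{v(x,t)} .
\end{equation}
Unless stated otherwise we take $t=cr$, with $c$ so small that $t^2\lambda_k\le1/2$. This proves the upper bound in (E2). By (W2), for $B\in\B_r$,
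\[
m(B)\max_Bg^2\le C\int_B\int H_g(y)^2\,w_{y,r}(x)\,dm(y)\,dm(x).
\]
Summing over $B$ and using (W1) proves (E3).

\subsection{Approximation by spaces of bounded dimension}
Let $B=B(x,r)\in\B_r$. Take $T\ge1$, an integer $p\ge1$, and $\theta$ with $2/r\le\theta\le1/(A+1)$. Let $E'$ consist of those $g\in E$ for which $g,Lg,\dots,L^{p-1}g$ have mean zero on every ball of $\B_{\theta r}$ that meets $TB$. The codimension of $E'$ in $E$ is at most $C_{T,p,\theta}$.

Let $g\in E'$ with $\|g\|=1$, and put $g_j=t^{2j}L^jg$. Then $g_j\in E$ and $\|g_j\|\le2^{-j}$. For $j<p$, summing (G3) over the small balls gives
\[
\int_{TB}|g_j|\,dm\le C\theta r\int_{2TB}|\nabla g_j|\,dm\le C_T\,\theta r\,m(B)^{1/2}\E(g_j)^{1/2}\le C_T\,\theta\,m(B)^{1/2}.
\]
By \eqref{eq:sup}, $|g_j|\le C_Tm(B)^{-1/2}$ on $TB$. Therefore $\int_{TB}g_j^2\,dm\le C_T\theta$. For $y\in B$ we now get from \eqref{eq:sup}, (W1) and (W2)
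\[
m(B)\,g(y)^2\le C\int_{TB}H_g^2\,dm+CT^{-2}\le C_T\,p^2\theta+C4^{-p}+CT^{-2}.
\]
Choose $T$ and $p$ large and then $\theta$ small, so that the right side is at most $(\delta/4)^2$. This says that $m(B)^{1/2}F(B)$ lies within distance $\delta/4$ of a subspace of $\R^k$ of dimension at most $C_\delta$. By \eqref{eq:sup} it also lies in a ball of radius $C$ about the origin. So it is covered by $C_\delta$ sets of diameter $\delta$, which proves (E4).

\subsection{The lower bound on the length of the embedding}
Apply \eqref{eq:sup} with $t_*=(2\lambda_k)^{-1/2}$ in place of $t$, and integrate. This gives $k\le CN(t_*)$. By \eqref{eq:growth} and \eqref{eq:Nr} it follows that $\min\{t_*,R\}\le Cr$. If $R\le Cr$, then $v(x,r)\ge c$, and the lower bound in (E2) follows from $|F|\ge|u_1|=1$. So we may assume that
\begin{equation}\label{eq:weyl}
\lambda_k\ge cr^{-2}.
\end{equation}

\textbf{Step 1.} For $s\ge K_0$ let $\mathcal R=(I+s^2L)^{-1}$. This operator preserves positivity and constants. We claim that there is a constant $T$ such that
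\begin{equation}\label{eq:tight}
\mathcal R\one_{B(y,2Ts)}(y)\ge\tfrac12\qquad\text{for all }y\in V .
\end{equation}
Let $f=1-\mathcal R\one_{B(y,2Ts)}$. Then $0\le f\le1$, and $Lf=-s^{-2}f$ on $B(y,2Ts)$. We apply \eqref{eq:cacc} with $\chi_{y,Ts}$. Its left side is nonnegative, so
\[
\int_{B(y,Ts)}f^2dm\le CT^{-2}v(y,Ts).
\]
For $1/T\le\sigma\le1$, Lemma \ref{lem:mv} at the radius $\sigma Ts$ and (W3) give $f(y)^2\le C\sigma^2+C_\sigma T^{-2}$. Taking $\sigma$ small and then $T$ large proves \eqref{eq:tight}.

\textbf{Step 2.} Fix $x\in V$ and an integer $p>\beta/4$. For $s\ge r$ put
\[
\varphi=\mathcal R^p\one_{B(x,2pTs)},\qquad\psi=\varphi-P\varphi .
\]
Iterating \eqref{eq:tight} gives $\varphi(x)\ge2^{-p}$. Since $s^2L\mathcal R=I-\mathcal R$, we have
\begin{equation}\label{eq:phi}
\max|L^p\varphi|\le Cs^{-2p},\qquad\|\varphi\|+s^{2p}\|L^p\varphi\|\le C(s/r)^{\beta/2}v(x,r)^{1/2}.
\end{equation}
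Consider
\[
H=\sum_{j<p}t^{2j}|L^j\psi|+\sum_{j\ge p}t^{2j}|L^jP\varphi|+t^{2p}\max|L^p\varphi| .
\]
Kato's inequality and the bound $|L^p\psi|\le|L^pP\varphi|+\max|L^p\varphi|$ show that $LH\le t^{-2}H$. The expansion of $\psi$ involves only eigenvalues at least $\lambda_k$, and that of $P\varphi$ only eigenvalues at most $\lambda_k$. So the $j$th term of either sum has norm at most $2^{-j}\lambda_k^{-p}\|L^p\varphi\|$. By Lemma \ref{lem:mv}, \eqref{eq:weyl} and \eqref{eq:phi},
\[
|\psi(x)|\le H(x)\le C(s/r)^{\beta/2-2p}.
\]
Let $s/r$ be a constant so large that this is at most $2^{-p-1}$. Then
\[
2^{-p-1}\le P\varphi(x)\le|F(x)|\,\|\varphi\|\le C|F(x)|\,v(x,r)^{1/2}.
\]
This completes the proof of (E2), and of Proposition \ref{prop:emb}. \qed

\section{The cut of the $k$-means clusters}\label{sec:km}

\subsection{The size of the $k$-means cost}
We first show that $k$ centers always leave a fixed fraction of the embedding unexplained, while a larger multiple of $k$ centers does much better.

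\begin{proposition}\label{prop:cost}
There is a constant $c_*>0$ such that $\F(\z)\ge c_*k$ for every nonempty $\z\subset\R^k$ with at most $k$ points. There is also a set $\z_*\subset Y(V)$ with at most $Ck$ points and $\F(\z_*)\le c_*k/2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the embedding varies on every large ball.} Let $B\in\B_{Tr}$. If $Tr\le R$, then (E2) and \eqref{eq:growth} give $\int_B|Y|^2dm\ge cT^\alpha$, while (E1) gives $|\int_BY\,dm|^2\le Cm(B)$. We fix the constant $T$ so large that these imply
\begin{equation}\label{eq:var}
\int_B|Y-z|^2dm\ge c\qquad\text{for all }z\in\R^k .
\end{equation}
If $Tr>R$, then $B=V$, and \eqref{eq:var} follows by applying (E1) to a unit vector orthogonal to $z$. There are at least $ck$ balls in $\B_{Tr}$. By (E2) there is $c_0>0$ such that $c_0\le m(B)^{1/2}|Y|\le C$ on $AB$ for each of them.

\textbf{Step 2: choice of a ball.} Call $z\in\z$ \emph{relevant} to $B$ if $m(B)^{1/2}|Y(x)-z|\le c_0/4$ for some $x\in AB$. In that case
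\[
m(B)^{1/2}\langle Y(x),z/|z|\rangle\ge c_0/2 ,
\]
and a ball of $\B_r$ that contains $x$ has mass comparable to $m(B)$. By (E3), for a given $z$ there are at most $C$ such balls of $\B_r$. Each of them meets at most $C$ of the balls $AB$. So each center is relevant to at most $C$ balls.

Write $\F(\z)=\zeta k$. By (E1), bounded overlap and averaging, some $B\in\B_{Tr}$ has at most $M$ relevant centers, where $M\ge1$ is a constant, and satisfies
\[
\int_{AB}\Gamma Y\,dm\le Cr^{-2},\qquad\int_{AB}\dist(Y,\z)^2dm\le C\zeta .
\]

\textbf{Step 3: a nearly two-valued function.} Put $X=m(B)^{1/2}Y$, and rescale the centers by the same factor. Both $X|_B$ and the relevant centers are bounded by $C$. By \eqref{eq:var} there is a constant $c'\le c_0$ such that, for each relevant $z$, we have $|X-z|\ge c'$ on a subset of $B$ of mass at least $c\,m(B)$.

Let $\gamma=c'/(5M)$. Call $x\in AB$ \emph{good} if $X(x)$ is within distance $\gamma$ of a center. That center is then relevant. The other points of $AB$ have total mass at most $C\zeta m(B)$. We may assume that this is at most $m(B)/2$, since otherwise $\zeta\ge c$ already. Then some relevant center $z'$ satisfies $|X-z'|\le\gamma$ on a subset of $B$ of mass at least $m(B)/(2M)$.

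There is an interval $(a,a+5\gamma)\subset(0,c')$ that contains none of the numbers $|z-z'|$ with $z$ relevant. Define
\[
f=\min\bigl\{1,\ \gamma^{-1}(|X-z'|-a-2\gamma)_+\bigr\}.
\]
The function $f$ takes each of the values $0$ and $1$ on a fixed fraction of $B$. If $x$ is good, then $f(y)=f(x)$ unless $|X(y)-X(x)|>\gamma$. Hence $|\nabla f|\le C\,\Gamma X$ at good points. At all points, $|\nabla f|\le C(\Gamma X)^{1/2}$. By (G3) and Cauchy--Schwarz,
\[
c\,m(B)\le Cr\int_{AB}|\nabla f|\,dm\le C\bigl(r^{-1}+\zeta^{1/2}\bigr)m(B).
\]
For large $K$ this forces $\zeta\ge c_*$.

\textbf{Step 4: more centers.} Let $2/r\le\theta\le1/A$. By (G3), each $B\in\B_{\theta r}$ contains a point $x_B$ with
\[
\int_B|Y-Y(x_B)|\,dm\le A\theta r\int_{AB}|\nabla Y|\,dm .
\]
By (E2), the values of $|Y|$ on $AB$ are comparable to each other. So $\z_*=\{Y(x_B):B\in\B_{\theta r}\}$ satisfies
\[
\F(\z_*)\le C\theta r\int|Y|\,|\nabla Y|\,dm\le C\theta r\,\|Y\|\,\E(Y)^{1/2}\le C\theta k .
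\]
It has at most $C_\theta k$ points, and we take $\theta$ to be a small constant.
\end{proof}

\subsection{Consequences of stability}
Let $G_1,\dots,G_k$ be a stable partition with centers $\z$. Since $k,r\le n$, the tolerance satisfies
\begin{equation}\label{eq:tau}
\tau\le k^{-1}r^{-2}.
\end{equation}
Put $\omega_i=\omega(G_i)$ and $b_i=\int_{G_i}(Y-z_i)\,d\omega$. For $x\in G_i$ let
\[
Z(x)=z_i,\qquad h(x)=\min_{j\ne i}|Y(x)-z_j|^2-|Y(x)-z_i|^2\ge0,
\]
and let
\[
\xi(x)=\frac1A\int_{V\setminus G_i}J(x,y)\,dm(y)\in[0,1].
\]
We use the two measures
\[
\mu(S)=\int_S\xi\,d\omega,\qquad\Phi(S)=\int_S\xi h\,d\omega .
\]
The first records the cut: $\phi(G_i)\le C\mu(G_i)/\omega_i$. The second will be bounded by the eigenvalue equation.

\begin{lemma}[Margin]\label{lem:margin}
For every $i$ we have $|b_i|^2\le\omega_i\tau$ and $\omega_i|z_i|^2\le C$. If $e$ is a unit vector in an admissible direction for $z_i$, and if $\langle Y-z_i,e\rangle\ge\gamma>0$ on $S\subset G_i$, then
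\begin{equation}\label{eq:margin}
\gamma^2\mu(S)^2\le2\omega_i\bigl(\Phi(S)+2\tau\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Move $z_i$ to $z_i+se$. For $x\in G_i$, the squared distance from $Y(x)$ to the new set of centers is at most any average of the squared distances to $z_i+se$ and to the nearest other center. Give the latter the weight $\xi\one_S(x)$. The cost outside $G_i$ does not increase. So the change in $\F$ is at most
\[
\Phi(S)+\int_{G_i}(1-\xi\one_S)\bigl(s^2-2s\langle Y-z_i,e\rangle\bigr)d\omega\le\Phi(S)+\omega_is^2-2s\langle b_i-b,e\rangle ,
\]
where $b=\int_S\xi\,(Y-z_i)\,d\omega$. By stability the change is at least $-\tau$. Optimizing over $s$ gives
\[
\langle b_i-b,e\rangle^2\le\omega_i\bigl(\Phi(S)+\tau\bigr).
\]
With $S=\emptyset$ and $e$ parallel to $b_i$, this is $|b_i|^2\le\omega_i\tau$. Then \eqref{eq:margin} follows from $\langle b,e\rangle\ge\gamma\mu(S)$. Finally, (E1) gives
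\[
\omega_i|z_i|\le\Bigl|\int_{G_i}Y\,d\omega\Bigr|+|b_i|\le C\omega_i^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
There is a constant $c_1>0$ such that $\omega_i|z_i-z_j|^2\ge c_1$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $\z'=\{z_l:l\ne i\}$. By Proposition \ref{prop:cost},
\[
\frac{c_*k}2\le\F(\z')-\F(\z'\cup\z_*)\le\sum_{z\in\z_*}\bigl(\F(\z')-\F(\z'\cup\{z\})\bigr).
\]
The second inequality holds for the integrands, because a maximum of nonnegative numbers is at most their sum. There are at most $Ck$ terms, so $\F(\z'\cup\{z\})\le\F(\z')-c$ for some $z\in Y(V)$. Moving $z_i$ to $z$ is admissible. Hence
\begin{align*}
c-\tau\le\F(\z')-\F(\z)&\le\int_{G_i}\bigl(|Y-z_j|^2-|Y-z_i|^2\bigr)d\omega\\
&=\omega_i|z_i-z_j|^2+2\langle b_i,z_i-z_j\rangle\le2\omega_i|z_i-z_j|^2+\tau .
\end{align*}
By \eqref{eq:tau}, $\tau\le K^{-2}$, and the claim follows for large $K$.
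\end{proof}

\begin{lemma}[Flux]\label{lem:flux}
We have $\Phi(V)\le Ckr^{-2}$.
\end{lemma}

\begin{proof}
Let $h(x,y)=|Y(x)-Z(y)|^2-|Y(x)-Z(x)|^2$. This vanishes when $x$ and $y$ are in the same cluster, and is at least $h(x)$ otherwise. Moreover
\begin{equation}\label{eq:mono}
2\langle Y(x)-Y(y),Z(x)-Z(y)\rangle=h(x,y)+h(y,x)\ge0 .
\end{equation}
Hence $\Phi(V)\le C\,\E(Y,Z)$. By (E1) it suffices to show that $\E(Y,Z)\le Ck\lambda_k$.

In case (a), Lemma \ref{lem:margin} gives $\|Z\|^2\le Ck$. Therefore
\[
\E(Y,Z)\le\|LY\|\,\|Z\|\le Ck\lambda_k .
\]

In case (b), let $a=|F|\asymp\sqrt k$ and $U=F/a$, so that $Y=\sqrt k\,U$. We have the identity
\[
a(y)\bigl(U(x)-U(y)\bigr)=F(x)-F(y)-U(x)\bigl(a(x)-a(y)\bigr).
\]
The sign in \eqref{eq:mono} allows us to insert the factor $a(x)a(y)/k$ in the integral that defines $\E(Y,Z)$. Since $|Z|\le\sqrt k$, we obtain
\begin{align*}
\E(Y,Z)&\le\frac C{\sqrt k}\iint J(x,y)\,a(x)a(y)\langle U(x)-U(y),Z(x)-Z(y)\rangle\,dm\,dm\\
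&=\frac{2C}{\sqrt k}\int a\,\langle LF-U\,La,Z\rangle\,dm\le2C\int a\bigl(|LF|+|La|\bigr)dm .
\end{align*}
Now $\int a\,La\,dm\ge0$, and $La\le|LF|$ by Kato's inequality. Thus
\[
\int a|La|\,dm\le2\int a\,(La)_+\,dm\le2\int a|LF|\,dm .
\]
The last integral is at most $\|F\|\,\|LF\|\le k\lambda_k$.
\end{proof}

\subsection{Conductance of the clusters}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Proposition \ref{prop:lower}. For the other statements we may assume that $r\ge K$. Label the clusters so that $|z_1|\le|z_i|$ for all $i$.

\textbf{Step 1: points far from the Voronoi boundary.} Let $I_i$ be the set of $x\in G_i$ with $h(x)\ge c_1/(4\omega_i)$. Then $\mu(I_i)\le C\omega_i\Phi(G_i)$ and $\mu(I_i)\le\omega_i$. Hence
\begin{equation}\label{eq:int}
\mu(I_i)^2\le C\omega_i^2\,\Phi(G_i).
\end{equation}
Let $x\in G_i\setminus I_i$, and let $j$ attain the minimum in the definition of $h(x)$. By Lemma \ref{lem:sep},
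\begin{equation}\label{eq:face}
\Bigl\langle Y(x)-z_i,\frac{z_j-z_i}{|z_j-z_i|}\Bigr\rangle=\frac{|z_j-z_i|^2-h(x)}{2|z_j-z_i|}\ge\frac{|z_j-z_i|}4\ge c\,\omega_i^{-1/2}.
\end{equation}
By Lemma \ref{lem:margin} this implies $|z_i|\le C|Y(x)-z_i|$, and so $|Y(x)|\le C|Y(x)-z_i|$. In view of (E2), there is a constant $c_2>0$ such that
\begin{equation}\label{eq:far}
|Y(x)-z_i|\ge c_2\,m(B)^{-1/2}\qquad\text{if }x\in G_i\setminus I_i\text{ and }x\in B\in\B_r .
\end{equation}

\textbf{Step 2: points poorly correlated with their center.} Let $i\ge2$. Since $|z_i-z_1|\le2|z_i|$, Lemma \ref{lem:sep} gives
\begin{equation}\label{eq:norm}
|z_i|^2\ge c/\omega_i .
\end{equation}
Let $O_i$ be the set of $x\in G_i$ with $\langle Y(x),z_i\rangle\le|z_i|^2/2$. On this set $\langle Y-z_i,-z_i/|z_i|\rangle\ge|z_i|/2$. A single application of \eqref{eq:margin} gives
\begin{equation}\label{eq:orph}
\mu(O_i)^2\le C\omega_i^2\bigl(\Phi(G_i)+\tau\bigr).
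\end{equation}

\textbf{Step 3: the remaining points.} Let $i\ge2$ and $G_i'=G_i\setminus(I_i\cup O_i)$. On a ball of $\B_r$ that meets $G_i'$, the maximum of $\langle Y,z_i\rangle$ exceeds $|z_i|^2/2$. By (E3) and \eqref{eq:norm}, the masses of these balls add up to at most $C|z_i|^{-2}\le C\omega_i$.

Apply (E4) with $\delta=c_2/2$. It divides $G_i'$ into at most $Ck$ disjoint nonempty pieces $S$. Each piece lies in a ball $B_S\in\B_r$, its image has diameter at most $\delta\,m(B_S)^{-1/2}$, and
\[
\sum_Sm(B_S)\le C\omega_i .
\]
Pick $x_S\in S$, and let $e$ be the unit vector along $Y(x_S)-z_i$. By \eqref{eq:far}, $\langle Y-z_i,e\rangle\ge\delta\,m(B_S)^{-1/2}$ on $S$. So \eqref{eq:margin} gives $\mu(S)^2/m(B_S)\le C\omega_i(\Phi(S)+\tau)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:core}
\mu(G_i')^2\le\Bigl(\sum_Sm(B_S)\Bigr)\sum_S\frac{\mu(S)^2}{m(B_S)}\le C\omega_i^2\bigl(\Phi(G_i)+k\tau\bigr).
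\end{equation}
Together, \eqref{eq:int}, \eqref{eq:orph} and \eqref{eq:core} show that $\phi(G_i)^2\le C(\Phi(G_i)+k\tau)$ for $i\ge2$. By Lemma \ref{lem:flux} and \eqref{eq:tau},
\[
\sum_{i\ge2}\phi(G_i)^2\le\frac{Ck}{r^2},\qquad\text{and therefore}\qquad\sum_{i\ge2}\phi(G_i)\le\frac{Ck}r .
\]

\textbf{Step 4: the first cluster.} Divide $G_1\setminus I_1$ into at most $k-1$ pieces according to the index $j$ in \eqref{eq:face}. By \eqref{eq:margin}, each piece $S$ satisfies $\mu(S)^2\le C\omega_1^2(\Phi(S)+\tau)$. Using Cauchy--Schwarz and \eqref{eq:int}, we get
\[
\phi(G_1)^2\le Ck\bigl(\Phi(G_1)+k\tau\bigr)\le\frac{Ck^2}{r^2}.
\]
This proves \eqref{eq:main}.

Finally, if (G4) holds, then $|z_i|^2\le\max|Y|^2\le Ck$ for all $i$, by (E2) and \eqref{eq:Nr}. Lemma \ref{lem:sep} then gives $\omega_i\ge c/k$.
\end{proof}

\section{Application to point clouds}\label{sec:cloud}

In this section constants depend on $D$, $\eta$ and the bounds on $\rho$. We write $\veps=\veps_n$ and $D(y,s)=\{y'\in D:|y-y'|\le s\}$. We use two standard facts about bounded connected Lipschitz domains. For $y\in D$ and $s>0$ we have $|D(y,s)|\asymp\min\{s,1\}^d$, and for Lipschitz functions $g$,
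\begin{equation}\label{eq:PD}
\min_{b\in\R}\int_{D(y,s)}|g-b|\le Cs\int_{D(y,Cs)}|\operatorname{grad}g| .
\end{equation}
For small $s$ these follow by flattening the boundary with a bi-Lipschitz map. For the other values of $s$, \eqref{eq:PD} follows from the Poincar\'e inequality on $D$.

\begin{proof}[Proof of Theorem \ref{thm:cloud}]
By (K) there is $a\in(0,1]$ with $\eta(2a)>0$. Put $\ell=a\veps$ and $\dd(x,y)=|x-y|/\ell$. We verify (G1)--(G4).

\textbf{Step 1: volumes.} The Voronoi cells of a maximal $\ell/16$-separated subset of $D$ divide $D$ into at most $C\ell^{-d}$ sets. Each has diameter at most $\ell/8$ and volume at least $c\ell^d$. By Chernoff's bound, outside an event of probability $C\ell^{-d}e^{-cn\ell^d}$, the ratio of $\nu_n$ to $\nu$ lies in $[1/2,2]$ on every cell. These probabilities are summable if $C_0$ is large. So, with probability one, for all large $n$,
\begin{equation}\label{eq:count}
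\nu_n(D(y,s))\asymp\min\{s,1\}^d\qquad\text{for all }y\in D,\ s\ge\ell/4 .
\end{equation}
The rest of the proof is deterministic. For any $m\asymp\nu_n$, \eqref{eq:count} gives doubling and (G4). To join two sample points by a chain, mark points at spacing at most $\ell/2$ along a path in $D$. Then replace each marked point by a sample point within distance $\ell/4$. This proves (G1).

\textbf{Step 2: the kernel.} By (K), we have $\eta(s)\le C(1+s)^{-d-2}$ and $\sum_{j\ge0}2^{j(d+2)}\eta(2^j)<\infty$. Summing over dyadic annuli with \eqref{eq:count} shows that $m=\nu_n$ and $J(x,y)=W_{xy}$ satisfy (G2). In particular $q(x):=\D_{xx}/n\asymp1$. With this choice $L=(\D-W)/n$ and $\sum_i\phi(G_i)=\Rcut(G)/n$. We use it for Algorithm 1.

For Algorithms 2 and 3, let $\bar q=\int q\,d\nu_n$ and take
\[
m=\frac{q}{\bar q}\,\nu_n,\qquad J(x,y)=\frac{\bar q\,W_{xy}}{q(x)q(y)} .
\]
Then $L=I-\D^{-1}W$ and $\sum_i\phi(G_i)=\Ncut(G)$. The two choices of $(m,J)$ differ by bounded factors. So (G2) holds for both, and $\Rcut\asymp n\Ncut$ for every partition.

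\textbf{Step 3: the Poincar\'e inequality.} We transfer \eqref{eq:PD} to the graph by interpolation, as in \cite{CS}. For $y\in D$ let $V_y=V\cap D(y,\ell)$, so that $|V_y|\asymp n\ell^d$. For $f:V\to\R$ define
\[
g(y)=\frac{\sum_{x\in V}(\ell-|x-y|)_+f(x)}{\sum_{x\in V}(\ell-|x-y|)_+},\qquad
\Omega(y)=\frac1{|V_y|^2}\sum_{x,x'\in V_y}|f(x)-f(x')| .
\]
By \eqref{eq:count}, the denominator of $g$ is at least $c\,\ell|V_y|$. Hence, for almost every $y$,
\[
\frac1{|V_y|}\sum_{x\in V_y}|f(x)-g(y)|\le C\,\Omega(y),\qquad\ell\,|\operatorname{grad}g(y)|\le C\,\Omega(y).
\]
Let $x_0\in V$ and $s=t\ell$ with $t\ge1$. Each $x\in V$ belongs to $V_y$ for a set of $y$ of volume comparable to $\ell^d$. With the constant $b$ given by \eqref{eq:PD} on $D(x_0,2s)$, we get
\begin{align*}
\int_{D(x_0,s)}|f-b|\,d\nu_n&\le C\int_{D(x_0,2s)}\bigl(\Omega+|g-b|\bigr)\,dy\\
&\le Ct\int_{D(x_0,Cs)}\Omega\,dy\le Ct\int_{D(x_0,Cs+\ell)}|\nabla f|\,dm .
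\end{align*}
The last inequality holds because $J(x,x')\ge c\ell^{-d}$ for $x,x'\in V_y$. This proves (G3).

\textbf{Step 4: conclusion.} In all three algorithms $\omega=\nu_n\asymp m$. Algorithms 1 and 3 fall under case (a) of Theorem \ref{thm:main}, with a diagonal matrix $Q$. The eigenvectors used in Algorithm 2 are a common multiple of $\D^{1/2}u_1,\dots,\D^{1/2}u_k$. The degree factor cancels when each image is normalized, so this algorithm falls under case (b).

By \eqref{eq:count}, $N(t)\asymp\max\{1,(t\veps)^{-d}\}$ for $t\ge1$, and $R\le C/\veps$. Hence
\[
r\asymp\max\{1,\veps^{-1}k^{-1/d}\}.
\]
All three statements now follow from Theorem \ref{thm:main}. The event \eqref{eq:count} does not involve $k$, so they hold for all $k$ at once.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
For fixed $k$ and large $n$ we have $k\le c\,\veps_n^{-d}$. The bound $\nu(G_i)\ge c/k$ then follows from the third statement of Theorem \ref{thm:cloud}.

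By \cite[Lemma 2.5]{GS}, the assumed weak convergence is equivalent to convergence of $\one_{G_i^n}$ to $\one_{G_i}$ in the $TL^2$ metric, which implies convergence in $TL^1$. The liminf inequality of \cite[Theorem 1.1]{GSTV} states that, with probability one, every such sequence satisfies
\[
\liminf_{n\to\infty}\frac{\Cut(G_i^n)}{n^2\veps_n}\ge c_\eta\int_D\rho^2\,d|D\one_{G_i}| ,
\]
where $c_\eta>0$ and the right side is infinite if $G_i$ does not have finite perimeter in $D$. The right side is at least $c\Per(G_i;D)$. Divide by $\nu_n(G_i^n)\to\nu(G_i)$ and sum over $i$. This gives
\[
\sum_{i=1}^k\frac{\Per(G_i;D)}{\nu(G_i)}\le C\liminf_{n\to\infty}\frac{\Rcut(G^n)}{n\veps_n}\le Ck^{1+1/d}.\qedhere
\]
\end{proof}

\end{document}
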